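# Quantitative Strategy Templates by a Pigeonhole Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Anand, Nayak, Raha, Sağlam and Schmuck on *Quantitative Strategy Templates* (QaSTels). On a finite game graph with $n$ nodes, $m$ edges and integer weights of absolute value at most $W$, a winning QaSTel can be computed in time $O(nmW)$. It admits (i) every winning strategy of the energy game, for each initial credit, and (ii) every finite-memory winning strategy of the mean-payoff game. Here a template constrains the plays that start in the winning region; we show that the theorem fails if all starting nodes are included. The original proof imports the bound on initial credits, the equivalence of energy and mean-payoff games, and the analysis of value iteration. Ours imports nothing. One pigeonhole argument on the node values yields the credit bound, the equivalence and the finite-memory case, without positional determinacy or any reasoning about cycles.

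## 1 Introduction

Energy and mean-payoff games model a controller that manages a resource against an adversarial environment. Solving such a game usually produces a single strategy, which is of little help if one of its moves is blocked at runtime. Anand et al. [2] therefore introduced QaSTels, which list the moves that the controller may take at each node and resource level. Their main result ([2, Corollary 1], which collects their Theorems 1–4) is that value iteration produces a QaSTel that is both winning and permissive.

The proof in [2] relies on three earlier results: finite optimal credits are at most $nW$; the mean-payoff game is won exactly where some finite credit suffices; and capped value iteration computes the optimal credits in time $O(nmW)$. Finite-memory strategies need a further argument about cycles. Most of the difficulty lies in the first two results.

We obtain both from one observation. If value iteration pushes some node above $(n-1)W$, then a lower interval of length $W$ contains no node value. From any node above this gap, the adversary can force a loss of energy in boundedly many steps *and end above the gap again*. Repeating this makes the mean payoff negative.

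Using this observation, we prove from the definitions that (i) the optimal QaSTel is winning and maximally permissive in energy games, (ii) it is winning and admits all finite-memory winning strategies in mean-payoff games, and (iii) the edge-based iteration of [2] computes it in time $O(nmW)$. Permissiveness refers to plays from the winning region. This is a necessary correction to the wording of [2], as Remark 1 explains. The appendix contains all proofs.

**Related Work.** The credit bound and the equivalence of the two games are usually derived from positional determinacy [9], as in Bouyer et al. [6] and Brim et al. [7]. We know of three more direct routes.

- One can solve an auxiliary game that stops at the first cycle [1,5,9] and transfer both players' strategies back by decomposing plays into cycles. Raskin [11] gives an elementary presentation.
- OpenAI [10, Sect. 2.2] perturbs the weights to exclude simple cycles of weight zero. The values of a clipped fixed point then fall into two separated bands, and payoffs are estimated by deleting cycles.
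- Closest to ours is the argument of Avni and Sadhukhan [3, Lemma 12] for bidding games. Their adversary simulates a finite-horizon strategy, finds a negative cycle in the simulated history, removes it, and resumes from the shortened history.

We share the reuse of a finite-horizon strategy with [3], and the use of a gap as a barrier with [10]. A similar idea underlies the gap heuristic for maximum flows [8]. Our contribution is Lemma 2, which finds the gap by counting and lets the adversary start afresh after each loss of energy. This removes the auxiliary game, the perturbation, the editing of histories, and the cycle analysis common to all three routes.

The other ingredients are standard, and we prove them too. Lemma 1 is backward induction. Theorem 1 is the usual description of the most permissive strategy in a safety game (cf. [4]). The counters in the proof of Theorem 3 come from [7].

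## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_\infty=\mathbb N\cup\{\infty\}$. Running times count arithmetic operations at unit cost.

**Game Graphs.** A *weighted game graph* is a finite directed graph $G=(V,E)$ with a partition $V=V_0\uplus V_1$ and weights $w:E\to\{-W,\dots,W\}$, where $W\ge1$ is an integer. Let $n=|V|$ and $m=|E|$. The set $E(u)$ of edges leaving $u$ is nonempty, and Player $i$ chooses from it when $u\in V_i$.

**Plays and Strategies.** A *play* is an infinite path $v_0v_1\dots$. Given an initial credit $c\in\mathbb N$, its *credit* after $i$ steps is $c_i=c+w(v_0\dots v_i)$, where the weight of a path is the sum of its edge weights.

A *strategy* $\pi$ of Player 0 chooses an outgoing edge for each history ending in $V_0$, and a *$\pi$-play* is a play that obeys these choices. A *finite-memory* strategy is given by a finite set $M$, an initial state $q_0\in M$, and functions $\alpha,\beta$. At node $u$ in state $q$, it moves to $\beta(q,u)$ if $u\in V_0$, and in all cases updates the state to $\alpha(q,u)$.

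Player 1 can *force* an outcome from a node if he can achieve it whatever Player 0 does. He can then do so after any history ending in that node.

**Objectives.** A play satisfies the *energy objective* $\mathit{En}_c$ if $c_i\ge0$ for all $i$. It satisfies the *mean-payoff objective* $\mathit{MP}$ if $\limsup_{t\to\infty}w(v_0\dots v_t)/t\ge0$. Since prefix weights in $\mathit{En}_c$ are at least $-c$, we have $\mathit{En}_c\subseteq\mathit{MP}$.

A strategy $\pi$ *wins* an objective $\varphi$ *from $v$* if all $\pi$-plays from $v$ satisfy $\varphi$. The nodes from which some strategy wins form the *winning region* $\mathrm{Win}(\varphi)$. A strategy is *winning* if it wins from every node of that region.

The *edge-optimal value* $\mathrm{optE}(e)\in\mathbb N_\infty$ is the least $c$ for which Player 0 can ensure $\mathit{En}_c$ when the play is required to begin with $e$. It is $\infty$ if there is no such $c$.

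## 3 Quantitative Strategy Templates

We recall the notions of [2] and then explain the correction.

**Definition 1 (QaSTel).** A *QaSTel* $\Pi$ assigns to each $u\in V_0$ and $c\in\mathbb N_\infty$ a set $\Pi(u,c)\subseteq E(u)$ of *active* edges, nondecreasing in $c$. No edge is active at a negative credit.

A play is a *$(\Pi,c)$-play* if Player 0 takes an edge of $\Pi(v_i,c_i)$ at each of her turns, until the first turn, if any, at which this set is empty. From that turn on, the play is unconstrained.

This is the meaning of $(\Pi,c)$-plays that [2] gives in words and uses in its proofs. (The indexed formula there, read literally, would also lift the constraint at Player 1 nodes.)

**Definition 2 (Following a QaSTel).** In the game with objective $\mathit{En}_c$, a strategy $\pi$ *follows* $\Pi$ if all $\pi$-plays from $\mathrm{Win}(\mathit{En}_c)$ are $(\Pi,c)$-plays. In the mean-payoff game, $\pi$ *follows* $\Pi$ if there is an integer $c\ge nW$ such that all $\pi$-plays from $\mathrm{Win}(\mathit{MP})$ are $(\Pi,c)$-plays.

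**Definition 3 (Winning and Permissive QaSTels).** A QaSTel is *winning* if only winning strategies follow it. It is *maximally permissive* if all winning strategies follow it, and *$\mathtt f$-maximally permissive* if all finite-memory winning strategies do.

*Remark 1.* In [2], Definition 2 ranges over plays from all nodes. Our version makes the claim that a QaSTel is winning stronger. Our permissiveness results also extend to plays from losing Player 0 nodes, because the template below has no active edge at the start of such a play. Only plays from losing Player 1 nodes remain, and if these are included, the theorem is false.

To see this, let $V_1=\{s\}$ and $V_0=\{a\}$. Give $(s,s)$ weight $-1$, and give $(s,a)$, $(a,s)$ and $(a,a)$ weight $0$. The winning region is $\{a\}$ for all our objectives. The finite-memory strategy that moves from $a$ to $s$ exactly when the play began in $s$ is winning. If its play $sas\dots$ is a $(\Pi,c)$-play, then $\Pi(a,c)$ is empty or contains $(a,s)$. In both cases, a strategy following $\Pi$ may open a play from $a$ by moving to $s$, and it loses. So no QaSTel is both winning and ($\mathtt f$-)maximally permissive under the unrestricted definition.

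## 4 Synthesizing QaSTels

We first study value iteration without a cap and use it to solve both games. The cap enters only in the algorithm.

**Edge-based Value Iteration.** Extend each function $x:E\to\mathbb N_\infty$ to nodes by

$$
x(u)=\min_{e\in E(u)}x(e)\quad(u\in V_0),\qquad
x(u)=\max_{e\in E(u)}x(e)\quad(u\in V_1).
$$

The monotone operator of [2] is then $\mathbb O(x)(e)=\max\{0,\,x(v)-w(e)\}$ for $e=(u,v)$. Thus, for every $c\in\mathbb N$,

$$
c\ge\mathbb O(x)(e)\iff c+w(e)\ge x(v).\tag{1}
$$

Let $\mu_0=0$ and $\mu_{k+1}=\mathbb O(\mu_k)$. This sequence is nondecreasing, so it has a pointwise limit $\mu:E\to\mathbb N_\infty$. Finite minima and maxima commute with such limits. Hence $\mu(v)=\lim_k\mu_k(v)$ for every node $v$, and $\mathbb O(\mu)=\mu$.

A credit below $\mu_k$ can be exhausted in $k$ steps.

**Lemma 1.** *If $c\in\mathbb N$ and $c<\mu_k(v_0)$, then Player 1 can force a path $v_0\dots v_j$ with $j\le k$ and $c_j<0$, along which $c_i<\mu_k(v_i)$ for all $i\le j$.*

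The next lemma is the core of the proof. Player 1 applies Lemma 1 with a credit placed at the top of a gap in the node values, and restarts as soon as the credit falls below that level.

**Lemma 2 (Gap Lemma).** *If $\mu(v)>(n-1)W$, then Player 1 can force a play from $v$ that violates $\mathit{MP}$.*

**Winning and Permissive QaSTels.** From now on, $\Pi$ denotes the QaSTel

$$
\Pi(u,c)=\{e\in E(u)\mid\mu(e)\le c\}.\tag{2}
$$

By (1), its active edges are those that keep the credit at least $\mu$. By Lemma 1, a winning strategy has to do just that.

**Theorem 1.** *Let $c\in\mathbb N$. A strategy $\pi$ wins $\mathit{En}_c$ from $v_0$ if and only if $c\ge\mu(v_0)$ and all $\pi$-plays from $v_0$ are $(\Pi,c)$-plays. Moreover, $\mathrm{Win}(\mathit{En}_c)=\{v\mid\mu(v)\le c\}$. Hence $\Pi$ is winning and maximally permissive for $\mathit{En}_c$.*

For mean-payoff games we apply the Gap Lemma to $G$, and then to the product of $G$ with the memory of a strategy.

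**Theorem 2.** *We have*

$$
\mathrm{Win}(\mathit{MP})=\{v\mid\mu(v)<\infty\}=\{v\mid\mu(v)\le(n-1)W\}.\tag{3}
$$

*The QaSTel $\Pi$ is winning and $\mathtt f$-maximally permissive for $\mathit{MP}$.*

**Computing the QaSTel.** The algorithm of [2] iterates $\mathbb O$ from the zero function and replaces every value above $nW$ by $\infty$. By (3), this cap does not change the limit.

**Theorem 3.** *The capped iteration stabilizes at $\mu$ and can be carried out in time $O(nmW)$. Moreover, $\mu=\mathrm{optE}$, so $\Pi$ is the optimal QaSTel of [2].*

Together, these theorems give the main result.

**Corollary 1.** *For every finite game graph with integer weights in $\{-W,\dots,W\}$, the optimal QaSTel can be computed in time $O(nmW)$. With plays taken from the winning region as in Definition 2, it is winning and maximally permissive in the energy game for every initial credit, and winning and $\mathtt f$-maximally permissive in the mean-payoff game.*

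## A Proofs

### A.1 Proof of Lemma 1

Until the credit becomes negative, Player 1 maintains

$$c_i<\mu_{k-i}(v_i),$$

which holds for $i=0$. Suppose it holds at step $i$ and $c_i\ge0$. Then $i<k$, because $\mu_0=0$. If $v_i\in V_0$, every outgoing edge $e$ satisfies $c_i<\mu_{k-i}(e)$. If $v_i\in V_1$, some outgoing edge does, and Player 1 takes it. In both cases, (1) gives $c_{i+1}<\mu_{k-i-1}(v_{i+1})$.

So the credit becomes negative within $k$ steps. Up to and including that moment, $c_i<\mu_{k-i}(v_i)\le\mu_k(v_i)$. ∎

### A.2 Proof of Lemma 2

Fix $k$ with $\mu_k(v)>(n-1)W$, and consider the $n$ disjoint intervals

$$(b-W,\,b],\qquad b=0,\,W,\,\dots,\,(n-1)W.$$

None contains $\mu_k(v)$, and there are only $n-1$ other nodes. So one of them contains no node value of $\mu_k$. For its endpoint $b$, put

$$H=\{u\in V\mid\mu_k(u)>b\}=\{u\in V\mid\mu_k(u)>b-W\}.$$

Then $v\in H$.

From any node of $H$, let Player 1 play as in Lemma 1 with initial credit $b$, and stop the first time the credit is below $b$. As $b\ge0$, this takes at most $k$ steps. The credit before the last step was at least $b$, so the final node $u'$ and credit $c'$ satisfy

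$$b-W\le c'<\mu_k(u').$$

Hence $u'\in H$. Thus, from anywhere in $H$, Player 1 can force a block of at most $k$ edges that has weight at most $-1$ and ends in $H$.

Let him repeat this forever, starting from $v$. The first $t$ edges consist of at least $\lfloor t/k\rfloor$ complete blocks and fewer than $k$ further edges. Their weight is at most $-\lfloor t/k\rfloor+kW$, so the limit superior of the averages is at most $-1/k<0$. ∎

### A.3 Proof of Theorem 1

We use (1) with $x=\mu=\mathbb O(\mu)$.

Suppose $\pi$ wins $\mathit{En}_c$ from $v_0$. Every $\pi$-play from $v_0$ satisfies $c_i\ge\mu(v_i)$ for all $i$. Otherwise $0\le c_i<\mu_k(v_i)$ for some $i$ and $k$, and Lemma 1 extends $v_0\dots v_i$ to a losing $\pi$-play. In particular, $c\ge\mu(v_0)$. By (1), the inequality $c_{i+1}\ge\mu(v_{i+1})$ gives $c_i\ge\mu(e)$ for $e=(v_i,v_{i+1})$. So every move of Player 0 is active.

Conversely, consider a $(\Pi,c)$-play with $c\ge\mu(v_0)$. We show by induction that $c_i\ge\mu(v_i)$, and hence $c_i\ge0$, for all $i$. Assume this up to step $i$, and let $e=(v_i,v_{i+1})$.

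- If $v_i\in V_1$, then $\mu(e)\le\mu(v_i)\le c_i$.
- If $v_i\in V_0$, then an edge of minimum value has been active at each turn of Player 0 so far, including this one. So $e$ is active, and again $\mu(e)\le c_i$.

Now (1) gives $c_{i+1}\ge\mu(v_{i+1})$. This proves the equivalence.

Finally, the strategy that always takes an edge of minimum $\mu$-value takes an active edge whenever one exists. All its plays are therefore $(\Pi,c)$-plays, and the equivalence gives $\mathrm{Win}(\mathit{En}_c)=\{v\mid\mu(v)\le c\}$. ∎

### A.4 Proof of Theorem 2

Theorem 1 and $\mathit{En}_c\subseteq\mathit{MP}$ give the first inclusion below, and Lemma 2 gives the second:

$$\{v\mid\mu(v)<\infty\}\subseteq\mathrm{Win}(\mathit{MP})\subseteq\{v\mid\mu(v)\le(n-1)W\}.$$

This proves (3). By Theorem 1, it follows that

$$\mathrm{Win}(\mathit{MP})=\mathrm{Win}(\mathit{En}_c)\quad\text{for every integer }c\ge nW.\tag{4}$$

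So a strategy that follows $\Pi$ in the mean-payoff game also follows it for some such $\mathit{En}_c$. By Theorem 1 it wins $\mathit{En}_c$, and hence $\mathit{MP}$, from the whole region.

Now let $\pi=(M,q_0,\alpha,\beta)$ be a finite-memory winning strategy for $\mathit{MP}$, and put $c=n|M|W$. Form the game graph on $V\times M$ in which $(u,q)$ belongs to the owner of $u$. It has an edge of weight $w(u,u')$ from $(u,q)$ to $(u',\alpha(q,u))$ whenever $(u,u')\in E$ and either $u\in V_1$ or $u'=\beta(q,u)$. Player 0 has only one strategy in this graph, and the plays from $(v,q_0)$ correspond to the $\pi$-plays from $v$, with the same weights.

For $v\in\mathrm{Win}(\mathit{MP})$, this unique strategy wins $\mathit{MP}$ from $(v,q_0)$. By (4), applied to the product, it wins $\mathit{En}_c$ from there. So $\pi$ wins $\mathit{En}_c$ from $v$, and by Theorem 1 its plays from $v$ are $(\Pi,c)$-plays. ∎

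### A.5 Proof of Theorem 3

*Optimality.* Let $e=(u,v)$ and $c\in\mathbb N$. By Theorem 1, Player 0 can ensure $\mathit{En}_c$ in plays beginning with $e$ exactly when $c+w(e)\ge\mu(v)$. By (1), this means $c\ge\mu(e)$. Hence $\mathrm{optE}=\mu$.

*Convergence.* By (3) and $\mu=\mathbb O(\mu)$, every finite edge value of $\mu$ is at most $nW$. So $\mu$ is also a fixed point of the capped operator. That operator is monotone and pointwise at least $\mathbb O$, so by induction its iterates $\nu_k$ satisfy

$$\mu_k\le\nu_k\le\mu.$$

The $\nu_k$ are nondecreasing and range over a finite set. They therefore stabilize at $\mu$.

*Running time.* Store the current values of all edges and nodes. Each round first recomputes the edges entering a node whose value changed in the previous round (all edges in the first round). It then updates the sources of the edges that changed. The iteration stops when no node value changes.

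Values only grow, so updating a Player 1 node takes constant time per changed edge. For a Player 0 node $u$, keep a count of the outgoing edges whose value equals the stored value of $u$, and decrement it when one of them grows. The value of $u$ grows exactly when this count reaches zero. Only then do we scan $E(u)$ to find the new minimum and count.

Apart from $O(m)$ initial work, the cost is thus proportional to the number of edges incident to a node, each time the value of that node grows. This happens at most $nW+1$ times per node, so the total is $O(nmW)$. ∎
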